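# Unconstrained Maximum Likelihood Matrix Completion and Its Breakdown under Non-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator that maximizes the likelihood of a partially observed matrix subject only to a rank constraint. The entries may follow different exponential families. Existing guarantees add a norm constraint or a penalty, or concern a local solution. We determine, up to logarithmic factors, how uneven the sampling can be before the plain estimator fails. Consider an $N\times n$ matrix of fixed rank, $N\ge n$, whose entries are observed with probabilities in $[p,q]$. If $q/p\lesssim\sqrt{pn/\log^3N}$, the global maximizer exists, is unique, and has the optimal mean squared error $O(1/(pn))$. This includes uniform sampling with $O(\log^3N)$ entries per row. If $q/p\gtrsim\sqrt{pn}$, there are rank-one instances on which every maximizer has error at least of order $(pn)^{-1/2}$. The failure depends on the data type: a single binary column in a Gaussian matrix can destroy the optimal rate.

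## 1 Introduction

The most direct way to complete a matrix of continuous, binary and count data is to maximize the likelihood over natural parameter matrices of a given rank. This is exponential family PCA (Collins, Dasgupta and Schapire 2001), the unregularized case of a generalized low rank model (Udell et al. 2016). In psychometrics it is a form of joint maximum likelihood, which goes back to Birnbaum (1968).

Statistical theory has concentrated on modifications of this estimator. Convex methods combine the nuclear norm or the max norm with a known bound on the entries (Davenport et al. 2014; Cai and Zhou 2013; Lafond 2015). Analyses that keep the rank constraint also bound the entries or the factors (Bhaskar and Javanmard 2015; Chen, Li and Zhang 2019, 2020). Other results concern algorithms started near the truth (Ma et al. 2020; Huang and Gu 2026), or refinements of a constrained estimate (Chen and Li 2022).

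These results do not exclude a distant matrix with very large entries and a higher likelihood. They do not even show that the supremum is attained. Haberman (1977) proved existence and consistency in the Rasch model, where the log-likelihood is concave. For bilinear models the literature has turned to constrained estimators, as Chen and Zhang (2020) recount.

We ask whether the constraint is needed. The answer depends on how uneven the sampling is. Uneven sampling is known to harm the nuclear norm (Salakhutdinov and Srebro 2010) and to create spurious local minima (Cheng and Ge 2018). We show that it can also displace the global maximum of a correctly specified likelihood. Here is an informal statement.

**Theorem 1.** *Let the true $N\times n$ matrix have fixed rank and bounded, well-conditioned factors. Let the sampling probabilities lie in $[p,q]$, with $N\ge n$ and $pn\gtrsim\log^3N$.*

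1. *If $q/p\lesssim\sqrt{pn/\log^3N}$, then with high probability the unconstrained maximum likelihood estimator exists, is unique, and has mean squared error $O(1/(pn))$.*
2. *If $q/p\gtrsim\sqrt{pn}$, there is an instance on which, with high probability, the estimator either does not exist or has mean squared error at least of order $(pn)^{-1/2}$.*

When only a lower bound on the sampling probabilities is assumed, so that $q=1$, the transition lies at $p=n^{-1/3}$ up to a logarithmic factor.

The failure has a simple cause. Consider rows whose true factor is zero. Fitting such a row to the noise gains about $1/2$ in log-likelihood. Suppose the row also meets a binary column with a very large factor. A tiny row factor of the right sign then fits that entry almost perfectly, and gains nearly $\log2>1/2$. The column factor must be of order $\sqrt{pn}$, which costs $pN\sqrt{pn}$ on the column's other entries. If the column is sampled at rate $q$ on the zero rows, the total gain is of order $qN$. The gain wins once $q/p\gtrsim\sqrt{pn}$.

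The positive result uses sign-pattern counting as in Srebro, Alon and Jaakkola (2004), the tangent space estimate of Candès and Recht (2009), and a leave-one-out argument in the spirit of Ma et al. (2020). The main additional step proves that the resulting local solution beats every matrix of the same rank, however large its entries are.

Sections 2 and 3 give the notation and the model, and Section 4 states the results. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2 Preliminaries

### 2.1 Exponential Families

A data type $\tau$ is a family of densities $\exp(\theta y-G_\tau(\theta))$ with respect to a measure on $\mathbb R$ that is not a point mass. We assume that the family is regular, meaning that $\mathcal I_\tau=\{G_\tau<\infty\}$ is a nonempty open interval. On this interval $G_\tau$ is smooth, $G_\tau'$ is the mean, and $G_\tau''>0$ is the variance.

Examples are the Bernoulli family $G(\theta)=\log(1+e^\theta)$, the Poisson family $G(\theta)=e^\theta$, and the Gaussian family $G(\theta)=\sigma^2\theta^2/2$. Gamma and negative binomial families of known shape are also regular.

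### 2.2 Matrix Norms

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ for the Frobenius, operator and largest-entry norms, and $\circ$ for the entrywise product. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm. For a pair $z=(a,b)\in\mathbb R^{N\times r}\times\mathbb R^{n\times r}$ with rows $a_i,b_j$, put
$$\|z\|^2=\frac1N\sum_i|a_i|^2+\frac1n\sum_j|b_j|^2,\qquad \|z\|_\infty=\max_{i,j}\,(|a_i|\vee|b_j|).$$
A *line* is a row or a column. Its length $m$ is $n$ for a row and $N$ for a column.

## 3 Model Specification

### 3.1 Set up and assumptions

We use the mixed-type observation model of Alaya and Klopp (2019) and Sun and Wells (2020). Let $N\ge n\ge3$. Each position $(i,j)$ has a known type from a fixed finite list, with log-partition function $G_{ij}$. The variable $Y_{ij}$ has natural parameter $\Theta^*_{ij}$. It is observed when $\delta_{ij}=1$, where $\delta_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$. All these variables are independent, and $\Omega$ is the observed set.

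**Assumption 1.** For all $i,j$, we have $0<p\le\pi_{ij}\le q\le1$.

**Assumption 2.** $\Theta^*=U^*V^{*\top}$, where the factors have $r$ columns and satisfy
$$|u_i^*|,|v_j^*|\le B,\qquad U^{*\top}U^*\succeq\rho NI,\qquad V^{*\top}V^*\succeq\rho nI.$$
Entries of type $\tau$ lie in a fixed compact subset of $\mathcal I_\tau$.

Positive constants $c,C$ depend only on $r,B,\rho$, the families and these compact sets. The constant $C_0$ below is chosen last. We abbreviate
$$d=pn,\qquad \omega=q/p,\qquad \lambda=\log N,\qquad \nu=pNn.$$

### 3.2 Estimation Procedure

The estimator is
$$\widehat\Theta\in\operatorname*{argmin}_{\operatorname{rank}\Theta\le r}\ \sum_{(i,j)\in\Omega}\big(G_{ij}(\Theta_{ij})-Y_{ij}\Theta_{ij}\big).\tag{1}$$
It uses neither $B$, $\rho$ nor the sampling probabilities. Define
$$\xi_{ij}=Y_{ij}-G_{ij}'(\Theta_{ij}^*),\qquad D_{ij}(x)=G_{ij}(\Theta^*_{ij}+x)-G_{ij}(\Theta^*_{ij})-G_{ij}'(\Theta^*_{ij})x,$$
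and $\ell_{ij}(x)=D_{ij}(x)-\xi_{ij}x$. Up to an additive constant, the objective in (1) is
$$L(\Theta)=\sum_\Omega\ell_{ij}(\Delta_{ij}),\qquad \Delta=\Theta-\Theta^*.$$
In particular $L(\Theta^*)=0$. We write $\mathrm{err}(\Theta)=\|\Theta-\Theta^*\|_F^2/(Nn)$.

## 4 Theoretical Properties

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $d\ge C_0\omega^2\log^3N$. With probability at least $1-C/N$, problem (1) has a unique solution, and*
$$\mathrm{err}(\widehat\Theta)\le\frac Cd,\qquad \|\widehat\Theta-\Theta^*\|_\infty\le C\omega\sqrt{\frac{\log N}{d}}.$$

The first bound has no logarithm and does not depend on $q$. Under uniform sampling it is the minimax rate for fixed rank (see Lafond 2015).

**Theorem 3.** *There are absolute constants $\kappa\in(0,1)$ and $C_0$ with the following property. Suppose that*
$$d\ge C_0\log^3N,\qquad \omega\ge\sqrt d/\kappa^2,\qquad 1\le k\le\kappa^2/(p\sqrt d).$$
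*Let the first $k$ columns be Bernoulli. Let each other column be Bernoulli or Gaussian with variance $1/4$. Then there are $\Theta^*$ and $\pi$ satisfying Assumptions 1 and 2, with $r=B=1$ and $\rho=1/2$, such that with probability at least $1-C/N$ no solution of (1) has*
$$\mathrm{err}(\widehat\Theta)\le\kappa kp.$$

The range of integers $k$ is nonempty because $q\le1$. For the largest $k$, every solution has $\mathrm{err}(\widehat\Theta)\ge\kappa^3/(2\sqrt d)$. Inequality (E6) in Lemma 2 then gives $\|\widehat\Theta-\Theta^*\|_\infty^2\ge c\sqrt d/\log n$, so the entrywise error diverges. The same matrix, sampled uniformly at rate $p$, is covered by Theorem 2. The damage is therefore done by additional observations.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $d\ge C_0\log^3N$ and any $q$. The following hold with probability at least $1-N^{-3}$.*

1. *If the constraint $\|\Theta\|_\infty\le\gamma$ is added to (1), where $\gamma\ge\|\Theta^*\|_\infty$, every solution has error at most $C(1+\gamma^2)(\log n)/d$.*
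2. *If all entries are Gaussian and $p^2n\ge C_0\log n$, then (1) has a solution, and every solution has error at most $C(\log n)/d$.*

An entrywise constraint thus prevents the failure. The data type matters too. Take $N=n$, $q=1$ and $\sqrt{(\log n)/n}\ll p\ll n^{-1/3}$. For Gaussian data the error is $O((\log n)/(pn))$. With one binary column, Theorem 3 gives error at least $\kappa p$, which is of larger order.

## 5 Concluding Remarks

Maximum likelihood with only a rank constraint tolerates a ratio of sampling probabilities up to about $\sqrt{pn}$, and in general no more. A factor $\log^{3/2}N$ separates the two theorems.

The positive result assumes that the rank is correctly specified, and we have not optimized its dependence on $r$ or $\rho$. It does not treat models with a prescribed factor, such as an intercept. The exact threshold for purely Gaussian data remains open.

## Appendix A: Theoretical Results

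Keep each observed entry independently with probability $p/\pi_{ij}$. This gives a subset $\Omega'\subseteq\Omega$ whose indicators $\delta'_{ij}$ are independent Bernoulli$(p)$ variables. For $z=(a,b)$, define
$$\Theta(z)=(U^*+a)(V^*+b)^\top,\qquad \Delta(z)=\Theta(z)-\Theta^*,\qquad P(z)=\nu\|U^{*\top}a/N\|_F^2 .$$
Let $R(z)$ be the gradient of $L$ at $\Theta(z)$, with entries $\delta_{ij}\big(D_{ij}'(\Delta_{ij}(z))-\xi_{ij}\big)$. Let $\mathcal T=\{aV^{*\top}+U^*b^\top\}$ be the tangent space at $\Theta^*$, and put $h(x)=x^2\wedge|x|$.

The statements (E1)–(E6) and the constants $c_1,T$ are those of Lemma 2.

### Proof of Theorem 2

We work on the event of Lemma 2. Steps 1–3 construct an accurate stationary point. Steps 4–6 show that it is the global minimizer.

**Step 1: a local problem.** For a small constant $\eta_0$, consider $F(z)=L(\Theta(z))+P(z)$ on the convex set
$$\mathcal C=\{\|z\|_\infty\le\eta_0,\ \|z\|\le\eta_0/\omega\}.$$
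The second derivative of $F$ in a direction $\zeta=(\alpha,\beta)$ is
$$\sum_\Omega D_{ij}''(\Delta_{ij})X_{ij}^2+2\langle R(z),\alpha\beta^\top\rangle+2P(\zeta),\qquad X=\alpha(V^*+b)^\top+(U^*+a)\beta^\top.$$
By Lemma 3(b,c), this is at least $c\nu\|\zeta\|^2$ when $\eta_0$ is small and $C_0$ is large. Hence $F$ has a unique minimizer $z^\circ=(a^\circ,b^\circ)$ on $\mathcal C$. Since $F(z^\circ)\le F(0)=0$, (E6) and Lemma 3(b) give
$$\|z^\circ\|^2\le C\lambda/d.\tag{2}$$

**Step 2: the minimizer is stationary.** Replace the mask and data of row $i$ by an independent copy. Call the new objective $F'$, and let $z'=(a',b')$ minimize it on $\mathcal C$. By a union bound, we may assume that the event of Lemma 2 also holds after resampling any one line. Thus $z'$ satisfies (2).

By (E1), $|F-F'|\le Cqn$ on $\mathcal C$. Strong convexity therefore gives
$$c\nu\|z'-z^\circ\|^2\le F(z')-F(z^\circ)\le Cqn,$$
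so $\sum_j|b_j'-b_j^\circ|^2\le Cqn/d$. The point $z'$ is independent of the original row $i$. By Bernstein's inequality, with probability at least $1-N^{-3}$,
$$\sum_j\delta_{ij}|b_j'|^2\le2q\sum_j|b_j'|^2+C\lambda.$$
Combining these bounds, and arguing in the same way for columns, we obtain for all $i,j$
$$\sum_j\delta_{ij}|b_j^\circ|^2\le Cqn\lambda/d,\qquad \sum_i\delta_{ij}|a_i^\circ|^2\le CqN\lambda/d.\tag{3}$$

Let $\tilde z\in\mathcal C$ be $z^\circ$ with $a_i$ set to zero. Strong convexity and $F(z^\circ)\le F(\tilde z)$ imply $cpn|a_i^\circ|\le|\nabla_{a_i}F(\tilde z)|$. Moreover,
$$|\nabla_{a_i}F(\tilde z)|\le\Big|\sum_j\delta_{ij}\xi_{ij}v_j^*\Big|+C\sum_j\delta_{ij}(1+|\xi_{ij}|)|b_j^\circ|+Cpn\|z^\circ\|\le Cqn\sqrt{\lambda/d},$$
by (E1), (2), (3) and Cauchy–Schwarz. The same calculation applies to columns. Therefore
$$\|z^\circ\|_\infty\le C\omega\sqrt{\lambda/d}.\tag{4}$$
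By (2) and (4), $z^\circ$ is interior to $\mathcal C$.

Write $U^\circ=U^*+a^\circ$, $V^\circ=V^*+b^\circ$, $\Theta^\circ=\Theta(z^\circ)$, $\Delta^\circ=\Delta(z^\circ)$ and $R=R(z^\circ)$. The loss is constant along the curve $(U^\circ(I+tA),V^\circ(I+tA)^{-\top})$. The derivative of $P$ along this curve must then vanish, which gives $\langle U^{*\top}a^\circ,U^{*\top}U^\circ A\rangle=0$ for every $A$. Since $U^{*\top}U^\circ$ is invertible, $U^{*\top}a^\circ=0$. Hence $\nabla P(z^\circ)=0$, and
$$RV^\circ=0,\qquad R^\top U^\circ=0.\tag{5}$$

**Step 3: removing the logarithm.** Let $\bar\xi$ be the orthogonal projection of $\xi$, in $\mathbb R^\Omega$, onto the restrictions of $\mathcal T$. This space has dimension at most $2rN$. Given the mask, $|\bar\xi|^2$ has mean and variance at most $CN$. Thus $|\bar\xi|^2\le CN$ with probability at least $1-C/N$.

Put $Z^2=\sum_\Omega(\Delta^\circ_{ij})^2$. As $P(z^\circ)=0$, Lemma 3(b) gives $Z^2\ge c\nu\|z^\circ\|^2$. Inequality (12) gives $\sum_\Omega|a_i^\circ|^2|b_j^\circ|^2\le C\nu\|z^\circ\|^2$. Since $L(\Theta^\circ)\le0$ and $\Delta^\circ-a^\circ b^{\circ\top}\in\mathcal T$,
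$$cZ^2\le\langle\bar\xi,\Delta^\circ-a^\circ b^{\circ\top}\rangle+\langle\delta\circ\xi,a^\circ b^{\circ\top}\rangle\le C|\bar\xi|Z+C\sqrt{\omega/d}\,Z^2 .$$
Hence $Z^2\le CN$ and $\|z^\circ\|^2\le C/d$. Together with (4), this proves both error bounds for $\Theta^\circ$.

**Step 4: an arbitrary competitor.** Let $\operatorname{rank}\Theta\le r$ and $L(\Theta)\le L(\Theta^\circ)$. We show that $\Gamma=\Theta-\Theta^\circ$ is zero. By (E6) and Lemma 4, we can write $\Theta=(U^\circ+\alpha)(V^\circ+\beta)^\top$ with
$$H:=\frac1N\sum_i(|\alpha_i|^2\wedge1)+\frac1n\sum_j(|\beta_j|^2\wedge1)\le\frac C{Nn}\sum_{i,j}(\Gamma_{ij}^2\wedge1)\le\frac{C\lambda}d.\tag{6}$$

The *size* of a line is $|\alpha_i|$ or $|\beta_j|$. Its *mass* is $1/N$ for a row and $1/n$ for a column. Take a small constant $\eta<1$ and a large constant $K_1$, and put $\kappa_1=c_1/(4B+8)$ and $K=K_1\omega\lambda$. Call a line

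- *large* if its size exceeds $\eta$;
- *surrounded* if at least $c_1pm/2$ of its entries in $\Omega'$ lie on crossing lines of size greater than $\kappa_1\eta$;
- *discarded* if it is surrounded or its size exceeds $K$.

Let $M$ be the sum of mass times size over the large lines that are not surrounded.

Let $J$ be the set of columns of size greater than $\kappa_1\eta$. Then $|J|/n\le H/(\kappa_1\eta)^2\le c_1/4$. A surrounded row $i$ therefore has $((\delta'-p)\mathbf 1_J)_i\ge c_1d/4$. By (E2), there are at most $CpN|J|/d^2$ such rows. With the same argument for columns, the surrounded lines have total mass at most $C_\eta H/d$.

The discarded lines thus have mass at most $C_\eta H/d+M/K$. If $E$ is the set of observed entries on discarded lines, (E1) gives
$$\lambda|E|\le\nu\big(C_\eta H\omega\lambda/d+CM/K_1\big).\tag{7}$$

Let row $i$ be large and not surrounded. Apply (E5) with $w=\alpha_i/|\alpha_i|$. At least $c_1d/2$ of the resulting entries have $|\beta_j|\le\kappa_1\eta$. On these entries, by (4),
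$$|\Gamma_{ij}-\langle\alpha_i,v_j^*\rangle|=|\langle\alpha_i,b_j^\circ+\beta_j\rangle+\langle u_i^\circ,\beta_j\rangle|\le c_1|\alpha_i|/2.$$
Consequently
$$|\Gamma_{ij}|\ge c_1|\alpha_i|/2,\qquad \xi_{ij}\Gamma_{ij}\le0.\tag{8}$$
Call these entries *witnesses*, and define witnesses for columns in the same way.

For an observed entry, let $f_{ij}=\ell_{ij}(\Delta^\circ_{ij}+\Gamma_{ij})-\ell_{ij}(\Delta^\circ_{ij})$. Lemma 1, convexity and (E1) give two lower bounds:
$$f_{ij}\ge R_{ij}\Gamma_{ij}+c\,h(\Gamma_{ij}),\qquad f_{ij}\ge-C\lambda.$$
On a witness, $R_{ij}\Gamma_{ij}\ge-C\|z^\circ\|_\infty|\Gamma_{ij}|$ and $h(\Gamma_{ij})\ge c_1\eta|\Gamma_{ij}|/2$. By (4), $f_{ij}\ge(c/2)h(\Gamma_{ij})$ there. Let $Q$ be the sum of $h(\Gamma_{ij})$ over the union of $\Omega\setminus E$ and the witnesses. Then
$$L(\Theta)-L(\Theta^\circ)\ge cQ+\sum_{\Omega\setminus E}R_{ij}\Gamma_{ij}-C\lambda|E|.\tag{9}$$

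**Step 5: a lower bound on $Q$.** An entry is a witness for at most two lines, so (8) gives $Q\ge c\eta\nu M$.

Let $\alpha^s,\beta^s$ be $\alpha,\beta$ with the large lines set to zero, and let $\Gamma^s=\alpha^s(V^\circ+\beta^s)^\top+U^\circ\beta^{s\top}$. This matrix has bounded entries and agrees with $\Gamma$ off the large lines. The lines that are large or discarded have mass $\mu\le M/\eta+C_\eta H/d$. Using (6), Lemma 3(b) and (E1) in turn,
$$\nu H\le Cp\|\Gamma^s\|_F^2+C\nu\mu\le C\sum_{\Omega'}(\Gamma_{ij}^s)^2+C\eta^2\nu H+C\nu\mu\le CQ+C\eta^2\nu H+C\nu\mu.$$
The constants $C$ here do not depend on $\eta$. Fix $\eta$ so that $C\eta^2\le1/2$. For large $C_0$ we conclude that
$$Q\ge c\nu(H+M),\tag{10}$$
with $c$ independent of $K_1$.

**Step 6: the linear term.** Let $\tilde\alpha,\tilde\beta$ be $\alpha,\beta$ with the discarded lines set to zero. The matrix $\tilde\Gamma=\tilde\alpha V^{\circ\top}+U^\circ\tilde\beta^\top+\tilde\alpha\tilde\beta^\top$ agrees with $\Gamma$ on $\Omega\setminus E$. By (5),
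$$\sum_{\Omega\setminus E}R_{ij}\Gamma_{ij}=\langle R,\tilde\alpha\tilde\beta^\top\rangle-\sum_ER_{ij}\tilde\Gamma_{ij}.$$
Split $\tilde\alpha=\alpha'+\alpha''$, where $\alpha''$ is the part on large lines. Split $\tilde\beta=\beta'+\beta''$ likewise.

First, Lemma 3(c) and (2) give
$$|\langle R,\alpha'\beta'^\top\rangle|\le C\nu H\,\omega\sqrt{\lambda/d}.$$

Second, $\sum_i|\alpha''_i|\le NM$, $\|\alpha''\|_F^2\le NKM$ and $\|\beta'\|_F^2\le nH$. Apply (E2) to the noise part of $R$, and (12) to its bounded remainder. This gives
$$|\langle R,\alpha''\beta'^\top\rangle|\le C\nu\big(\omega M\sqrt H+\sqrt{\omega K/d}\,\sqrt{MH}\big).$$
The same bound holds for $\alpha'\beta''^\top$.

Third, put $x_i=|\alpha''_i|+\mathbf 1\{i\text{ discarded}\}$, and define $y_j$ likewise. These numbers are at most $K$, and $|\tilde\Gamma_{ij}|\le C(1+x_iy_j)$ on $E$. Since $|R_{ij}|\le C\lambda$,
$$|\langle R,\alpha''\beta''^\top\rangle|+\sum_E|R_{ij}\tilde\Gamma_{ij}|\le C\lambda|E|+C\lambda\sum_\Omega x_iy_j.$$
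The number $\sigma=|x|_1/N+|y|_1/n$ satisfies both $\sigma\le C(H+M)$ and $\sigma\le CKH\le CK\lambda/d$. By (13),
$$\lambda\sum_\Omega x_iy_j\le C\lambda\nu\big(\omega\sigma^2+\lambda K\sigma/d\big)\le C\nu(H+M)K_1\omega^2\lambda^3/d.$$

Choose $K_1$ large and then $C_0$ large. By (6), these three bounds and (7) are then arbitrarily small multiples of $\nu(H+M)$. Now (9) and (10) give
$$0\ge L(\Theta)-L(\Theta^\circ)\ge c\nu(H+M).$$
Hence $H=0$ and $\Theta=\Theta^\circ$. ∎

### Proof of Theorem 3

We choose absolute constants in this order: $t$ small, $A$ large, $\kappa$ small, $C_0$ large. The constants $C$ depend on none of them.

**The instance.** Let $v^*_j=1$ for all $j$. Let $u_i^*=0$ on $\lfloor N/2\rfloor$ *neutral* rows and $u_i^*=1$ on the others. Put $q_0=p\sqrt d/\kappa$, so that $p\le q_0\le q$ and $q_0k\le\kappa$. Set $\pi_{ij}=q_0$ when $i$ is neutral and $j\le k$, and $\pi_{ij}=p$ otherwise.

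On neutral rows, $y_{ij}=2\xi_{ij}$ is a uniform sign or a standard Gaussian, and
$$\ell_{ij}(x)=-y_{ij}x/2+D_{ij}(x),\qquad \psi(x):=\log\cosh(x/2)\le D_{ij}(x)\le x^2/8.$$
Let $e_i=\sum_{j\le k}\delta_{ij}$, and let $S$ be the set of neutral rows with $e_i\ge1$. For neutral $i$, put $s_i^0=\sum_{j>k}\delta_{ij}y_{ij}$. The following hold with probability at least $1-C/N$.

1. $|S|\ge q_0kN/10$ and $\sum_S(e_i-1)\le C\kappa|S|$.
2. Each neutral row has between $(1-t/2)d$ and $2d$ observations in columns $j>k$. It also satisfies $|s_i^0|\le C\sqrt{d\lambda}\le td/2$ and $\sum_j\delta_{ij}\inf_x\ell_{ij}(x)\ge-Cd$.
3. $\sum_S(s_i^0)^2\le(1+t)d|S|$, and each column has at most $2pN$ observations among its positions of rate $p$.
4. Restricted to positions of rate $p$, the matrix $\delta-p$ and the neutral rows of $\delta\circ y$ have operator norm at most $C\sqrt{pN}$. Restricted to positions of rate $q_0$, $\delta\circ y$ has operator norm at most $C\sqrt{q_0N}$.

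Items 1–3 follow from Chernoff and Bernstein bounds. For item 1 we use $\mathbb Ee^{(e_i-1)_+}\le1+C(q_0k)^2$. For item 3, the set $S$ is independent of the $s_i^0$, and we truncate $(s_i^0)^2/d$ at $C\lambda$. Item 4 is proved like (E2). By item 1,
$$pkN\le C\kappa|S|/\sqrt d.\tag{11}$$

Now let $\Theta=uv^\top$ have $\varepsilon^2:=\mathrm{err}(\Theta)\le\kappa kp$. We construct a matrix with smaller loss. Normalize so that $|v|^2=n$ and $\bar v=n^{-1}\sum_jv_j\ge0$. Then
$$\varepsilon^2=|u-\bar vu^*|^2/N+(1-\bar v^2)|u^*|^2/N.$$
With $b=v-\mathbf 1$, it follows that $|b|^2\le4\kappa kd$ and $|u-u^*|^2\le4\kappa kpN$.

**The loss of $\Theta$ on $S$.** The loss on a row $i\in S$ is $-s_iu_i/2+\sum_j\delta_{ij}D_{ij}(u_iv_j)$, where $s_i=\sum_j\delta_{ij}y_{ij}v_j$. By items 1 and 4,
$$\sum_S(s_i-s_i^0)^2\le CpN|b|^2+Cq_0N(k+|b|^2)\le C\kappa d|S|.$$

Let $J=\{j>k:|b_j|>t\}$. Then $|J|\le4\kappa kd/t^2$ and $p|J|\le td/4$. Call $i\in S$ *irregular* if $|s_i|>td$ or if it has more than $td/2$ observations in $J$. By the last display, item 4 and (11), the number of irregular rows is at most
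$$\frac{C\kappa d|S|+CpN|J|}{t^2d^2}\le\frac{C\kappa|S|}{t^4d}.$$
By item 2, their total loss is at least $-C\kappa|S|/t^4$.

Every other row of $S$ has at least $(1-t)d$ observations with $v_j\ge1-t$. For $|z|\le1$,
$$\sup_x\big(zx/2-\psi(x)\big)=\sum_{l\ge1}\frac{z^{2l}}{2l(2l-1)}\le\frac{z^2}2(1+z^2).$$
Such a row therefore has loss at least
$$\inf_x\big\{-|s_i|x/2+(1-t)d\,\psi((1-t)x)\big\}\ge-(1+Ct)\frac{s_i^2}{2d}.$$
Using item 3, the total loss on $S$ is at least
$$-\big(\tfrac12+Ct+C\sqrt\kappa+C\kappa/t^4\big)|S|\ge-0.55|S|.$$

**A better matrix.** For each $i\in S$, pick an observed column $j(i)\le k$. Put $K=A\sqrt d$ and set
$$v_j'=K\quad(j\le k),\qquad u_i'=5y_{i,j(i)}/K\quad(i\in S).$$
Leave all other coordinates unchanged. There are four groups of entries to account for.

- Each entry $(i,j(i))$ now has loss $\log(1+e^{-5})-\log2<-0.68$.
- The other observed entries with $i\in S$ and $j\le k$ have loss at most $5$ each. Their total is at most $C\kappa|S|$.
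- By items 2–4, both $\sum_S\big(\sum_{j>k}\delta_{ij}y_{ij}v_j\big)^2$ and $\sum_S\sum_{j>k}\delta_{ij}v_j^2$ are at most $Cd|S|$. The entries with $i\in S$ and $j>k$ therefore have total loss at most $C|S|/A$.
- Outside $S$, the only observed entries that change lie in non-neutral rows and columns $j\le k$. A Bernoulli negative log-likelihood lies between $0$ and $\log2+|\theta|$. The increase is thus at most $\sum e_i(\log2+K|u_i|)$, summed over non-neutral rows. On these rows $\sum e_i\le2pkN$ and $\sum e_i^2\le CpkN$, by items 3 and 4. Cauchy–Schwarz and (11) bound the increase by $CKpkN\le CA\kappa|S|$.

Altogether,
$$L(u'v'^\top)-L(uv^\top)\le(-0.68+0.55+C/A+CA\kappa)|S|<0.$$
So $\Theta$ does not solve (1). ∎

### Proof of Proposition 1

Part 1 follows from (E6), because $\Delta_{ij}^2\le(1+4\gamma^2)(\Delta_{ij}^2\wedge1)$.

For part 2, let $\operatorname{rank}\Theta\le r$ and $L(\Theta)\le0$. By (E6) and Lemma 4, $\Theta=\Theta(z)$ for some $z=(a,b)$ whose clipped error, defined as in (6), is at most $C(\log n)/d$. Since $p^2n\ge C_0\log n$, at most $c_1d/2$ columns have $|b_j|>\kappa_1$, and at most $c_1pN/2$ rows have $|a_i|>\kappa_1$.

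As in (8), every row with $|a_i|\ge1$ then has $c_1d/2$ observed entries with $|\Delta_{ij}|\ge c_1|a_i|/2$ and $\xi_{ij}\Delta_{ij}\le0$. If $|a_i|$ exceeds a large constant, these entries satisfy $D_{ij}(\Delta_{ij})-T\ge c|a_i|^2$, because $D_{ij}$ is quadratic. The same holds for columns.

The second sum in (E6) now gives $\|z\|^2\le C(\log n)/d$. Hence $\mathrm{err}(\Theta)\le C(\|z\|^2+\|z\|^4)\le C(\log n)/d$. In particular, $\{\operatorname{rank}\Theta\le r,\ L\le0\}$ is nonempty and compact, so a minimizer exists. ∎

## Appendix B: Technical Lemmas

**Lemma 1.** *The following hold uniformly in $i,j$.*

(a) *For some constant $x_0>0$, $c\le D_{ij}''\le C$ on $[-x_0,x_0]$. Also $D_{ij}\ge ch$ on $\mathbb R$. For fixed $T$, the set $\{D_{ij}\le T\}$ is a bounded interval on which $D_{ij}$ is Lipschitz.*

(b) *$\xi_{ij}$ is sub-exponential, and $\mathbb P(\xi_{ij}\le0)\wedge\mathbb P(\xi_{ij}\ge0)\ge c_0>0$.*

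(c) *$g_{ij}:=-\inf_x\ell_{ij}(x)\ge0$ satisfies $\mathbb P(g_{ij}>t)\le2e^{-t}$.*

*Proof.* Part (a) follows from compactness, convexity, and the fact that $G_\tau\to\infty$ at any finite endpoint of $\mathcal I_\tau$.

We have $\log\mathbb Ee^{x\xi}=D(x)$, which gives the tail bound in (b). The variance is bounded below and the fourth moment above, so $\mathbb E\xi_+=\mathbb E\xi_-\ge c$. Cauchy–Schwarz then gives the sign probabilities.

For (c), $g=D^*(\xi)$ is the Cramér transform of $\xi$ evaluated at $\xi$. Apply Chernoff's bound on each half-line. ∎

**Lemma 2.** *Let $d\ge C_0\lambda^3$. There are constants $c_1\in(0,1)$ and $T$ such that the following hold with probability at least $1-N^{-3}$.*

**(E1)** *$|\xi_{ij}|+g_{ij}\le C\lambda$ for all $i,j$. Along each line, $\sum\delta(1+\xi^2)\le Cqm$ and $\sum\delta'\le2pm$. Also $|\sum_j\delta_{ij}\xi_{ij}v_j^*|\le C\sqrt{qn\lambda}$ and $|\sum_i\delta_{ij}\xi_{ij}u_i^*|\le C\sqrt{qN\lambda}$.*

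**(E2)** *$\|\delta\circ\xi\|_{\rm op}+\|\delta-\pi\|_{\rm op}\le C\sqrt{qN}$ and $\|\delta'-p\|_{\rm op}\le C\sqrt{pN}$.*

**(E3)** *$|\Omega\cap(I\times J)|\le2q|I||J|+C\lambda(|I|+|J|)$ for all sets $I,J$.*

**(E4)** *$\sum_{\Omega'}\Lambda_{ij}^2\ge(p/2)\|\Lambda\|_F^2$ for all $\Lambda\in\mathcal T$.*

**(E5)** *For each row $i$ and unit vector $w\in\mathbb R^r$, at least $c_1pn$ entries $(i,j)\in\Omega'$ satisfy $|\langle w,v_j^*\rangle|\ge c_1$ and $\xi_{ij}\langle w,v_j^*\rangle\le0$. The analogous statement holds for columns, with $c_1pN$ entries.*

**(E6)** *Every $\Theta$ of rank at most $r$ satisfies*
$$L(\Theta)\ge cp\sum_{i,j}(\Delta_{ij}^2\wedge1)+\sum_\Omega\big(D_{ij}(\Delta_{ij})-T\big)_+\mathbf 1\{\xi_{ij}\Delta_{ij}\le0\}-CN\log n.$$

*Proof.* (E1) follows from Lemma 1 and Bernstein's inequality, after truncating $\xi$ at $C\lambda$. We use $pm\ge C_0\lambda^3$ here.

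For (E2), we use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Suppose $X$ has independent centered entries bounded by $\sigma_*$, and its row and column sums of variances are at most $\sigma^2$. Then
$$\mathbb P(\|X\|_{\rm op}\ge C\sigma+t)\le(N+n)e^{-t^2/(C\sigma_*^2)}.$$
Take $\sigma_*=C\lambda$ and $t=C\lambda^{3/2}$. On (E1), truncating and recentering changes each entry by at most $N^{-2}$.

The count in (E3) exceeds $2q|I||J|+t$ with probability at most $e^{-t}$. Take a union bound over $I$ and $J$.

For (E4), Assumption 2 implies that the projection of each coordinate matrix onto $\mathcal T$ has squared norm at most $2B^2/(\rho n)$. We apply the matrix Chernoff bound (Tropp 2012, Theorem 1.1). It states that a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $\beta$, with total mean $pI$, is at least $pI/2$ except with probability $se^{-p/(8\beta)}$. Here this probability is at most $2rNe^{-cd}$.

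For (E5), fix a unit vector $w_0$. At least a fraction $\rho/(2B^2)$ of the columns have $|\langle w_0,v_j^*\rangle|\ge\sqrt{\rho/2}$. For $|w-w_0|\le\sqrt{\rho/8}/B$, these inner products keep their signs and stay at least $\sqrt{\rho/8}$ in magnitude. Each such entry lies in $\Omega'$ and has the required noise sign with probability at least $c_0p$. Apply Chernoff's bound and a union bound over lines and a fixed net of the sphere.

It remains to prove (E6). Put $T=3/c_0$. For each position, divide $\{D_{ij}\le T\}$ into at most $Cn$ cells of length at most $1/n$. Treat the two remaining half-lines as outer cells. To each cell attach a random variable $W$ and a number $\chi$:

- For an inner cell containing a fixed point $\bar x$, let $W=\ell(\bar x)$ and $\chi=\bar x^2\wedge1$.
- For the outer cell of sign $\pm$, let $W=T\mathbf 1\{\pm\xi\le0\}-g$ and $\chi=1$.

Every $x$ in the cell satisfies $|\chi-(x^2\wedge1)|\le2/n$ and
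$$\ell(x)\ge W+(D(x)-T)_+\mathbf 1\{\xi x\le0\}-(C+|\xi|)/n.$$

For a small constant $s>0$, we have $\mathbb Ee^{-sW}\le e^{-c\chi}$. On inner cells this holds because $\log\mathbb Ee^{-sW}=D(s\bar x)-sD(\bar x)\le(Cs^2-cs)\bar x^2$. On outer cells it holds because $W$ is sub-exponential with mean at least $1$. Hence $\mathbb Ee^{-s\delta W}\le e^{-cp\chi}$.

The cells occupied by $UV^\top-\Theta^*$ are determined by the signs of at most $CNn^2$ quadratic polynomials in $r(N+n)$ variables. By Warren (1968), in the form given by Alon (1995), $m\ge l$ quadratics in $l$ variables have at most $(16em/l)^l$ sign patterns, zeros included. So at most $e^{CN\log n}$ assignments of cells occur.

By Markov's inequality and a union bound, with probability at least $1-e^{-N}$ all of these assignments satisfy
$$\sum_\Omega W_{ij}\ge cp\sum_{i,j}\chi_{ij}-CN\log n.$$
On (E1), the discretization errors sum to at most $CN$. ∎

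**Lemma 3.** *On the event of Lemma 2, the following hold.*

(a) *For nonnegative $x\in\mathbb R^N$ and $y\in\mathbb R^n$,*
$$\sum_\Omega x_iy_j\le q|x|_1|y|_1+C\sqrt{qN}\,|x||y|.\tag{12}$$
*If all coordinates are at most $K$, then also*
$$\sum_\Omega x_iy_j\le2q|x|_1|y|_1+C\lambda K(|x|_1+|y|_1).\tag{13}$$

(b) *Let $\|(U-U^*,V-V^*)\|_\infty\le\eta$, $\zeta=(\alpha,\beta)$ and $X=\alpha V^\top+U\beta^\top$. Then*
$$\sum_{\Omega'}X_{ij}^2\ge\frac p8\|X\|_F^2-C\eta^2\nu\|\zeta\|^2,\qquad p\|X\|_F^2+P(\zeta)\ge(c-C\eta^2)\nu\|\zeta\|^2.$$

(c) *If $\|z\|_\infty$ is below a small constant, then for all $\zeta=(\alpha,\beta)$,*
$$|\langle R(z),\alpha\beta^\top\rangle|\le C\nu\big(\sqrt{\omega/d}+\omega\|z\|\big)\|\zeta\|^2.$$

*Proof.* Inequality (12) follows from (E2). For (13), apply (E3) to $\{x_i>s\}\times\{y_j>t\}$ and integrate over $s,t\in[0,K]$.

For (b), put $\Lambda=\alpha V^{*\top}+U^*\beta^\top$. Then $|X_{ij}-\Lambda_{ij}|\le\eta(|\alpha_i|+|\beta_j|)$. By (E1), both $\sum_{\Omega'}(X_{ij}-\Lambda_{ij})^2$ and $p\|X-\Lambda\|_F^2$ are at most $C\eta^2\nu\|\zeta\|^2$. The first claim now follows from (E4).

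For the second claim, split $\alpha=\alpha_\parallel+\alpha_\perp$ along the column space of $U^*$. Then $pn\|\alpha_\parallel\|_F^2\le P(\zeta)/\rho$, and
$$\|\Lambda\|_F^2\ge\rho n\|\alpha_\perp\|_F^2+\tfrac12\rho N\|\beta\|_F^2-B^2n\|\alpha_\parallel\|_F^2.$$
Thus $p\|\Lambda\|_F^2+P(\zeta)\ge c\nu\|\zeta\|^2$, which gives the claim.

For (c), bound the noise part of $R(z)$ by (E2). The remaining part satisfies $|D_{ij}'(\Delta_{ij}(z))|\le C(|a_i|+|b_j|)$. Apply (12) with $x_i=|a_i||\alpha_i|$ and $y_j=|\beta_j|$, using $|x|_1\le N\|z\|\|\zeta\|$. The term with $b_j$ is symmetric. ∎

**Lemma 4.** *Let $U^0,V^0$ satisfy the factor bounds of Assumption 2 with constants $B+1$ and $\rho/2$. Let $\operatorname{rank}\Theta\le r$ and $\Gamma=\Theta-U^0V^{0\top}$. Suppose that $\epsilon=(Nn)^{-1}\sum_{i,j}(\Gamma_{ij}^2\wedge1)$ is below a small constant. Then $\Theta=(U^0+\alpha)(V^0+\beta)^\top$ with*
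$$\frac1N\sum_i(|\alpha_i|^2\wedge1)+\frac1n\sum_j(|\beta_j|^2\wedge1)\le C\epsilon.$$

*Proof.* Draw an $r$-tuple $I$ of rows and an $r$-tuple $J$ of columns, with all indices independent and uniform. The determinant of $U_I^0$ is bounded, and
$$\mathbb E\det(U_I^0)^2=r!\det(U^{0\top}U^0/N)\ge c.$$
The same is true of $V_J^0$. So with probability at least $c$, both matrices have inverses of norm at most $C$.

The quantity
$$\frac1N\sum_i\sum_{j\in J}(\Gamma_{ij}^2\wedge1)+\frac1n\sum_{i\in I}\sum_j(\Gamma_{ij}^2\wedge1)+\sum_{i\in I}\sum_{j\in J}(\Gamma_{ij}^2\wedge1)$$
has mean $(2r+r^2)\epsilon$. We can therefore fix $I,J$ for which the inverses are bounded and this quantity is at most $C\epsilon$. In particular, $\|\Gamma_{IJ}\|_F^2\le C\epsilon$.

Set $\alpha=\Gamma_{\cdot J}(V_J^0)^{-\top}$ and $U=U^0+\alpha=\Theta_{\cdot J}(V_J^0)^{-\top}$. Then $U_I$ has a bounded inverse, so $U$ spans the column space of $\Theta$. Hence $\Theta=U(V^0+\beta)^\top$ with
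$$\beta_j=U_I^{-1}(\Gamma_{Ij}-\alpha_Iv_j^0).$$
These formulas give
$$|\alpha_i|^2\wedge1\le C\sum_{j\in J}(\Gamma_{ij}^2\wedge1),\qquad |\beta_j|^2\wedge1\le C\sum_{i\in I}(\Gamma_{ij}^2\wedge1)+C\epsilon.$$
Averaging over $i$ and $j$ completes the proof. ∎
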